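# Sharp bounds on the feedback effect of edge modifications in networked control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modifying edges in a stable discrete-time linear network closes a feedback loop. This paper asks how large the $\mathcal H_2$ norm of the closed loop can be, given only the $\mathcal H_2$ norm of the open loop and its $\mathcal H_\infty$ norm $\gamma<1$. For one positive edge added to a network with positive weights, we show that the squared $\mathcal H_2$ norm grows by a factor of at most $9/(8(1-\gamma))$. For any number of edges and weights of any sign, the factor is at most $\pi^2/(4(1-\gamma^2))$. Neither constant can be lowered: both are approached by large networks as $\gamma\to1$. The inequalities give upper bounds on the change in the network output and on the trace of the controllability Gramian, in terms of the original network and the added weights.

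**Keywords:** Complex networks, Edge modifications, System norms, Positive systems, Small-gain theorem, Controllability.

## 1 Introduction

How a network responds to control inputs and disturbances depends on how it is wired. A common measure of this response is the trace of the controllability Gramian, which is a squared $\mathcal H_2$ norm, and Gramian-based metrics have been used both to place actuators [13] and to tune edge weights [1,4]. Edges are the harder design variable. A new edge may close cycles, and a signal can then pass through it any number of times.

Lindmark and Altafini [10] isolate this mechanism. They factor the change in the transfer function caused by an edge modification, the *delta system*, into an input part, an output part and a feedback loop. For networks with positive weights they obtain the stability margin and the $\mathcal H_\infty$ norm exactly. For the $\mathcal H_2$ norm they obtain a lower bound, in which the loop enters through a *walk energy*. Except in degenerate cases, this bound stays finite as the weight approaches the stability margin, while the norm diverges. It is then natural to ask how large the effect of the loop can really be, once its walk energy and its stability margin are known.

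Write $F$ for the open loop, $T=F(I-F)^{-1}$ for the closed loop, and $\gamma<1$ for the $\mathcal H_\infty$ norm of $F$. The small-gain argument bounds the $\mathcal H_2$ norm by
$$\|T\|_2\le \frac{\|F\|_2}{1-\gamma}.\tag{1}$$
Robust $\mathcal H_2$ analysis [12,18] provides other bounds, at the price of a Riccati equation or a convex program for each candidate modification. Upper bounds on the trace of the Gramian after a single edge modification are given in [4].

The results closest to ours come from function theory. For a scalar loop, Littlewood's subordination principle [11] gives $\|T\|_2^2\le\gamma^2/(1-\gamma^2)$, which ignores the walk energy. Refinements that account for the size of $F$ appear in [3,16]. Building on [17], Laitila [9] showed that $\|g\circ\varphi\|_2\le C\|g\|_2\|\varphi\|_2$, with an absolute constant $C$, for analytic self-maps $\varphi$ of the disc and $g(0)=\varphi(0)=0$. For scalar loops this implies
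$$\|T\|_2\le C\,\frac{\|F\|_2}{\sqrt{1-\gamma^2}}.\tag{2}$$
To our knowledge, neither the best constant in (2) nor a version for matrix loops has been found.

In this paper we show that the best constant is $C=3/2$ for scalar loops with non-negative impulse response, which covers one edge added to a positive network. For loops of arbitrary sign and dimension, (2) still holds and the best constant is $C=\pi/2$. Throughout, loops are stable and strictly proper with $\gamma<1$, and "best" refers to a constant valid for all such $\gamma$. The first result is proved by ordering the walks of the network by length. The second follows from a dimension-free inequality for nilpotent matrices.

Section 2 fixes the model and the notation. Section 3 treats a single edge in a positive network, and Section 4 several edges with arbitrary weights. Section 5 contains applications and an example.

## 2 Preliminaries

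### 2.1 Notation

For a matrix $M$, we write $M^*$ for the conjugate transpose, $\bar\sigma(M)$ for the largest singular value, $\rho(M)$ for the spectral radius and $\|M\|_{\mathrm F}$ for the Frobenius norm. The inequality $M\ge0$ is entrywise, while $\preceq$ and $\prec$ refer to the semidefinite order. For a list of nodes $\mathcal S=(i_1,\dots,i_k)$, repetitions allowed, $E_{\mathcal S}=[e_{i_1}\ \cdots\ e_{i_k}]$ collects the corresponding canonical basis vectors. The open unit disc is $\mathbb D$ and the open right half-plane is $\mathbb H$.

### 2.2 Network model

As in [10], a network with $n$ nodes, input nodes $\mathcal K$ and output nodes $\mathcal O$ is the system
$$x(t+1)=Ax(t)+E_{\mathcal K}u(t),\qquad y(t)=E_{\mathcal O}^\top x(t),\tag{3}$$
where $A_{ji}\in\mathbb R$ is the weight of the edge $(i,j)$. It is *stable* if $\rho(A)<1$ and *positive* if $A\ge0$. The transfer function from the nodes $\mathcal S_1$ to the nodes $\mathcal S_2$ is
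$$G^{(A)}_{\mathcal S_2\mathcal S_1}(z)=E_{\mathcal S_2}^\top(zI-A)^{-1}E_{\mathcal S_1}.$$

A modification $\{(\mathfrak s,\mathfrak t),w\}$ adds $w$ to the weight of the edge $(\mathfrak s,\mathfrak t)$. For $k$ simultaneous modifications $\{(\mathfrak s_i,\mathfrak t_i),w_i\}$, let $\mathcal S$ and $\mathcal T$ list the sources and the targets, and put $\Delta=\operatorname{diag}(w_1,\dots,w_k)$. The modified network has the matrix $\bar A=A+E_{\mathcal T}\Delta E_{\mathcal S}^\top$. The delta system, the open loop and the closed loop are
$$G^\delta=G^{(\bar A)}_{\mathcal{OK}}-G^{(A)}_{\mathcal{OK}},\qquad F=\Delta G^{(A)}_{\mathcal{ST}},\qquad T=F(I-F)^{-1}.\tag{4}$$

All our extremal examples belong to one family.

**Definition 1.** The *tapped line* with weights $c_1,\dots,c_N$ has the nodes $1,\dots,N$ and one further node $\mathfrak s$. It has edges $(j,j+1)$ of weight $1$ for $j<N$, and edges $(j,\mathfrak s)$ of weight $c_j$. We take $\mathfrak t=1$, $\mathcal K=\{\mathfrak s\}$ and $\mathcal O=\{\mathfrak t\}$.

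A tapped line is acyclic, hence stable, and
$$G^{(A)}_{\mathfrak{st}}=\sum_{j=1}^N c_jz^{-j-1},\qquad G^{(A)}_{\mathcal O\mathfrak t}=G^{(A)}_{\mathfrak s\mathcal K}=z^{-1}.$$

### 2.3 System norms and network centrality measures

The $\mathcal H_2$ and $\mathcal H_\infty$ norms of a stable system $G=\sum_{t\ge0}g_tz^{-t}$ are given by
$$\|G\|_2^2=\sum_t\|g_t\|_{\mathrm F}^2,\qquad \|G\|_\infty=\sup_{|z|\ge1}\bar\sigma(G(z)).$$
We use the same norms for power series in $\zeta=z^{-1}$. The norm $\|GH\|_2$ is bounded by both $\|G\|_\infty\|H\|_2$ and $\|G\|_2\|H\|_\infty$. The system is *strictly proper* if $g_0=0$, and *externally positive* if all $g_t\ge0$. In the latter case $\|G\|_\infty=\bar\sigma(G(1))$ [19].

Following [10], the walk energy and the two associated centralities are
$$\varepsilon_{i\to j}=\|G^{(A)}_{ji}\|_2^2,\qquad p_i=\|G^{(A)}_{\mathcal Oi}\|_2^2,\qquad q_i=\|G^{(A)}_{i\mathcal K}\|_2^2 .$$
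Put $R=(I-A)^{-1}$. In a positive network we also use
$$\alpha_i=\|G^{(A)}_{\mathcal Oi}\|_\infty=\Big(\sum_{j\in\mathcal O}R_{ji}^2\Big)^{1/2},\qquad \beta_i=\|G^{(A)}_{i\mathcal K}\|_\infty=\Big(\sum_{j\in\mathcal K}R_{ij}^2\Big)^{1/2}.$$
A bar marks the same quantities for $\bar A$.

The next proposition is the factorization of [10, Proposition 4], written for $k$ edges.

**Proposition 1.** *If $\rho(A)<1$ and $\gamma=\|F\|_\infty<1$, then $\rho(\bar A)<1$ and*
$$T=\Delta G^{(\bar A)}_{\mathcal{ST}},\qquad G^\delta=G^{(A)}_{\mathcal{OT}}\,(I+T)\,\Delta G^{(A)}_{\mathcal{SK}}.\tag{5}$$

**Proof.** We have $\det(zI-\bar A)=\det(zI-A)\det(I-F(z))$, which is non-zero for $|z|\ge1$. Both formulas follow from the matrix inversion lemma applied to $zI-\bar A$, together with $(I-F)^{-1}=I+T$. ∎

For a single edge with $w>0$ in a stable positive network, $\gamma=wR_{\mathfrak{st}}$, and the modified network is stable if and only if $\gamma<1$ [10, Theorem 1]. Thus $1/R_{\mathfrak{st}}$ is the stability margin of the edge. When $\gamma<1$, [10, Theorem 3] and its proof give
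$$\bar\varepsilon_{\mathfrak t\to\mathfrak s}\ge\frac{\varepsilon_{\mathfrak t\to\mathfrak s}}{1-w^2\varepsilon_{\mathfrak t\to\mathfrak s}},\qquad \|G^\delta\|_2^2\ge\frac{p_{\mathfrak t}\,w^2q_{\mathfrak s}}{1-w^2\varepsilon_{\mathfrak t\to\mathfrak s}}.\tag{6}$$

To prove sharpness we need a lower bound that diverges at the margin.

**Lemma 1.** *Let $\Theta$ be analytic in $\mathbb D$ with $|\Theta|\le1$. Suppose that $\Theta(r)=1-m(1-r)+o(1-r)$ as $r\uparrow1$, where $m>0$. Then $T_\gamma=\gamma\Theta/(1-\gamma\Theta)$ satisfies*
$$\liminf_{\gamma\uparrow1}\,(1-\gamma)\|T_\gamma\|_2^2\ge\frac1{2m}.$$

**Proof.** By the Cauchy–Schwarz inequality, $\|T_\gamma\|_2^2\ge(1-r^2)|T_\gamma(r)|^2$. Take $r=1-(1-\gamma)/m$. Then $1-r^2\sim2(1-\gamma)/m$ and $1-\gamma\Theta(r)\sim2(1-\gamma)$. ∎

## 3 Single edge modifications in networks with positive weights

An edge added to a positive network produces a scalar, externally positive loop. We first bound the norm of such a loop, and then return to the delta system.

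### 3.1 The $\mathcal H_2$ norm of the closed loop

Let $F=\sum_{t\ge1}f_tz^{-t}$ with $f_t\ge0$ and $\gamma=\sum_tf_t\in(0,1)$, and put $\eta=1-\gamma$. Write $1+T=\sum_{t\ge0}v_tz^{-t}$. Then $v_0=1$, $v_t\ge0$ and $\sum_tv_t=1/\eta$.

We delete the terms of $F$ in order of delay, keeping $1+T$ fixed, and follow the energy that remains. For $j\ge1$ define
$$F_j=\sum_{t\ge j}f_tz^{-t},\qquad Q_j=\|F_j(1+T)\|_2^2,\qquad Q=Q_1=\|T\|_2^2 .$$
Let $r_d=\sum_tv_tv_{t+d}$, so that $r_0=1+Q$, and put
$$\phi_j=Qf_j+2\sum_{t>j}f_t\,r_{t-j}.$$

**Lemma 2.** *The following properties hold.*

- *P1. $Q_j-Q_{j+1}=f_j^2+f_j\phi_j$, and $Q_j\to0$.*
- *P2. $0\le\phi_j\le\sqrt Q\,\big(\sqrt{Q_j}+\sqrt{Q_{j+1}}\big)$.*
- *P3. $\sum_{j\ge1}\phi_j=\gamma^2/\eta-Q$.*

**Proof.** P1: This follows from $Q_j=\sum_{t,t'\ge j}f_tf_{t'}r_{|t-t'|}$, a tail of a convergent sum, and from $r_0=1+Q$.

P2: All terms of $\phi_j$ are non-negative. The $\mathcal H_2$ inner product $\langle z^{-t}(1+T),z^{-j}T\rangle$ equals $Q$ for $t=j$ and $r_{t-j}$ for $t>j$. Hence
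$$\phi_j=\big\langle(F_j+F_{j+1})(1+T),\,z^{-j}T\big\rangle,$$
and the Cauchy–Schwarz inequality gives the upper bound.

P3: Put $b_d=\sum_{t>d}f_t=\gamma-\sum_{t\le d}f_t$. From $F(1+T)=T$ we get
$$\sum_{d=0}^tb_dv_{t-d}=\gamma\sum_{i\le t}v_i-\Big(\sum_{i\le t}v_i-1\Big)=\eta\sum_{i>t}v_i .$$
This is the last-renewal identity of renewal theory [6]. Multiplying by $v_t$ and summing over $t$,
$$\sum_{d\ge0}b_dr_d=\eta\sum_{t<i}v_tv_i=\frac\eta2\Big(\frac1{\eta^2}-1-Q\Big).$$
Since $b_0r_0=\gamma(1+Q)$, it follows that
$$\sum_j\phi_j=\gamma Q+2\sum_{d\ge1}b_dr_d=\gamma Q+\frac1\eta-(1+\gamma)(1+Q)=\frac{\gamma^2}\eta-Q.\qquad∎$$

**Theorem 1.** *Let $F$ be scalar, strictly proper and externally positive, with $\gamma=\|F\|_\infty<1$, and put $\eta=1-\gamma$. Then*
$$\|T\|_2^2\le\Big(1+\frac{2\eta^2}{(3+\eta)^2}\Big)^{-1}\frac{9\,\|F\|_2^2}{8\,\eta}\le\frac98\,\frac{\|F\|_2^2}{1-\gamma}.\tag{7}$$

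**Proof.** Assume $F\ne0$. By Lemma 2, the numbers $\xi_j=\sqrt{Q_j/Q}$ are non-increasing, start at $1$ and tend to $0$. For a parameter $\kappa>0$ consider the concave function
$$\psi(\xi)=\sqrt{\kappa^2+4\kappa\xi}-\kappa .$$
We claim that, for every $j$,
$$Q\int_{\xi_{j+1}}^{\xi_j}\psi(\xi)\,d\xi\le f_j^2+\frac{\kappa Q}2\,\phi_j.\tag{8}$$

Let $\mu=(\xi_j+\xi_{j+1})/2$. If $\mu=0$ the left side vanishes. Otherwise put $\theta=\psi(\mu)/(2\mu)$. This positive number solves $\mu\theta^2=\kappa(1-\theta)$, so $\theta<1$. By concavity and P1, the left side of (8) is at most
$$Q\,\psi(\mu)(\xi_j-\xi_{j+1})=\theta(Q_j-Q_{j+1})=\theta f_j^2+\theta f_j\phi_j .$$
By P2 we have $0\le\phi_j\le2Q\mu$, and therefore
$$\theta f_j\phi_j-(1-\theta)f_j^2\le\frac{\theta^2\phi_j^2}{4(1-\theta)}=\frac{\kappa\phi_j^2}{4\mu}\le\frac{\kappa Q}2\,\phi_j .$$
This proves (8).

Summing (8) over $j$ and using P3,
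$$\frac{\|F\|_2^2}Q\ge\int_0^1\psi(\xi)\,d\xi-\frac{\kappa\gamma^2}{2\eta}.$$
Write $\kappa=\tau^2/(1-\tau)$ with $\tau\in(0,1)$. Then $\psi(1)=2\tau$, and integrating the inverse function gives
$$\int_0^1\psi(\xi)\,d\xi=2\tau-\int_0^{2\tau}\frac{\psi^2+2\kappa\psi}{4\kappa}\,d\psi=\frac{\tau(4-\tau)}3 .$$
Choose $\tau=4\eta/(3+\eta)$, for which $\kappa=16\eta^2/(3\gamma(3+\eta))$. We obtain
$$\frac{\|F\|_2^2}Q\ge\frac{16\eta}{(3+\eta)^2}-\frac{8\eta(1-\eta)}{3(3+\eta)}=\frac{8\eta}9\Big(1+\frac{2\eta^2}{(3+\eta)^2}\Big).\qquad∎$$

**Remark 1.** The first bound in (7) is never worse than (1). The comparison reduces to $3\eta^3+10\eta^2+11\eta\le24$, which holds for $0<\eta\le1$.

### 3.2 An upper bound on the $\mathcal H_2$ norm of $G^\delta$

**Theorem 2.** *Let $A\ge0$ and $\rho(A)<1$, and apply the single modification $\{(\mathfrak s,\mathfrak t),w\}$. If $w>0$ and $wR_{\mathfrak{st}}<1$, then*
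$$\bar\varepsilon_{\mathfrak t\to\mathfrak s}\le\frac98\,\frac{\varepsilon_{\mathfrak t\to\mathfrak s}}{1-wR_{\mathfrak{st}}},\tag{9}$$
$$\|G^\delta\|_2\le w\min\{\alpha_{\mathfrak t}\sqrt{q_{\mathfrak s}},\ \beta_{\mathfrak s}\sqrt{p_{\mathfrak t}}\}+w^2\alpha_{\mathfrak t}\beta_{\mathfrak s}\sqrt{\frac98\,\frac{\varepsilon_{\mathfrak t\to\mathfrak s}}{1-wR_{\mathfrak{st}}}}.\tag{10}$$
*If $-A_{\mathfrak{ts}}\le w<0$, then*
$$\bar\varepsilon_{\mathfrak t\to\mathfrak s}\ge\frac89\,\frac{\varepsilon_{\mathfrak t\to\mathfrak s}}{1-wR_{\mathfrak{st}}}.\tag{11}$$
*The constant $9/8$ cannot be lowered in (7), (9) or (10), and $8/9$ cannot be raised in (11).*

**Proof.** *Bounds.* Let $w>0$. By (4) and (5), $\|F\|_2^2=w^2\varepsilon_{\mathfrak t\to\mathfrak s}$ and $\|T\|_2^2=w^2\bar\varepsilon_{\mathfrak t\to\mathfrak s}$, so (9) follows from Theorem 1. Moreover,
$$G^\delta=w\,G^{(A)}_{\mathcal O\mathfrak t}G^{(A)}_{\mathfrak s\mathcal K}+w\,G^{(A)}_{\mathcal O\mathfrak t}\,T\,G^{(A)}_{\mathfrak s\mathcal K},$$
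and bounding the two terms separately gives (10).

Let $w<0$. Then $0\le\bar A\le A$, so $\bar A$ is stable and positive. The stable network $A$ arises from it by adding the weight $|w|$, hence $\gamma'=|w|\bar R_{\mathfrak{st}}<1$. Evaluating (5) at $z=1$ for this addition gives $|w|R_{\mathfrak{st}}=\gamma'/(1-\gamma')$, that is, $1/(1-\gamma')=1-wR_{\mathfrak{st}}$. Now (9), with the roles of $A$ and $\bar A$ exchanged, is (11).

*Sharpness.* Take the tapped line with the linearly decreasing weights
$$c_j=\frac{2(N+1-j)}{N(N+1)},\qquad j=1,\dots,N.\tag{12}$$
Then $R_{\mathfrak{st}}=1$, so $\gamma=w$, and
$$\varepsilon_{\mathfrak t\to\mathfrak s}=\frac{2(2N+1)}{3N(N+1)}.$$
Lemma 1 applies to $\Theta(\zeta)=\sum_jc_j\zeta^{j+1}$ with $m=\Theta'(1)=(N+5)/3$. It gives
$$\liminf_{w\uparrow1}\frac{(1-w)\,\bar\varepsilon_{\mathfrak t\to\mathfrak s}}{\varepsilon_{\mathfrak t\to\mathfrak s}}\ge\frac{9N(N+1)}{4(N+5)(2N+1)},$$
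and the right side tends to $9/8$ as $N\to\infty$. This settles (7) and (9). In these networks $\alpha_{\mathfrak t}=\beta_{\mathfrak s}=p_{\mathfrak t}=q_{\mathfrak s}=1$ and $G^\delta=wz^{-2}(1+T)$. The first term in (10) stays bounded while the second diverges, which settles (10). Removing the added edge again settles (11). ∎

**Remark 2.** The second bound in (6) is stated in [10] for $w<0$ as well, but it needs $w>0$. Take a cycle on two nodes $\mathfrak s,\mathfrak t$ with both weights $1/2$, let $\mathcal K=\{\mathfrak s\}$ and $\mathcal O=\{\mathfrak t\}$, and remove $(\mathfrak s,\mathfrak t)$. Then $\|G^\delta\|_2^2=4/15$, while the right side equals $32/105>4/15$.

### 3.3 Interpretations

For a non-zero externally positive scalar system, $\|G\|_\infty$ is the static gain and $\|G\|_2^2/\|G\|_\infty^2$ is the equivalent noise bandwidth. Since $\|T\|_\infty=\gamma/(1-\gamma)$, Theorem 1 reads
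$$\frac{\|T\|_2^2}{\|T\|_\infty}\le\frac98\,\frac{\|F\|_2^2}{\|F\|_\infty}.$$
Stable positive feedback can thus raise the gain without limit, but it raises the gain–bandwidth product by at most $12.5\%$.

Because $1+\gamma\le2$, (7) implies (2) with $C=3/2$. The examples (12) have $\gamma\to1$, so this constant is also the best one for scalar positive loops.

## 4 Simultaneous edge modifications in networks with arbitrary weights

The proof of Theorem 1 relies on $\phi_j\ge0$ and on the loop being scalar. For general loops we construct a superharmonic function adapted to the problem, a classical route to sharp constants [14], and evaluate it on the eigenvalues of a matrix. In this section
$$c=\frac{\pi^2}4,\qquad P(\lambda)=\operatorname{Re}\frac{1+\lambda}{1-\lambda},\quad\lambda\in\mathbb D .$$
We use twice that a continuous function which is superharmonic outside a discrete set is superharmonic [15, Section 3.6].

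### 4.1 The extremal loop and a superharmonic function

The principal branch of $\arctan$ maps $\mathbb H$ into the strip $0<\operatorname{Re}<\pi/2$ and satisfies $\arctan s+\arctan(1/s)=\pi/2$ there. At $s=\mathrm i\omega$ its real part has the boundary value $0$ if $|\omega|<1$, and $\pi/2$ if $|\omega|>1$. Define
$$\ell(s)=\frac2\pi\int_0^s\frac{\arctan\sigma}\sigma\,d\sigma,\qquad\Lambda(s)=e^{-\ell(s)}.\tag{13}$$
The function $\ell$ is also analytic in $|s|<1$, with $\ell(s)=2s/\pi+O(s^3)$. The filter $\Lambda$ is Bode's minimum-phase characteristic with a semi-infinite constant slope [2].

**Lemma 3.** *The function $\Lambda$ maps $\mathbb H$ injectively into $\mathbb D$. It extends continuously to the imaginary axis and to infinity, with $\Lambda(\infty)=0$ and*
$$|\Lambda(\mathrm i\omega)|=\min\{1,1/|\omega|\}.\tag{14}$$
*It continues analytically, with non-zero derivative, across the two rays $s=\mathrm i\omega$, $|\omega|>1$.*

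**Proof.** On the convex strip $|\operatorname{Im}\nu|<\pi/2$, the function $\ell(e^\nu)$ has the derivative $\frac2\pi\arctan e^\nu$, whose real part lies in $(0,1)$. Integration along segments shows that it is injective. Integration along horizontal and vertical lines gives $\operatorname{Re}\ell>0$ and $|\operatorname{Im}\ell|<\pi/2$. Hence $\Lambda$ is injective and $|\Lambda|<1$.

The singularities of $\ell'$ at $\pm\mathrm i$ are logarithmic, so $\ell$ is continuous up to the axis. For $|\omega|\le1$, $\ell(\mathrm i\omega)$ is purely imaginary. Finally $\ell(s)=\log s+\ell(1/s)$, since both sides have the same derivative and agree at $s=1$. Thus $\Lambda(s)=\Lambda(1/s)/s$, which gives the value at infinity, (14) and the continuation. On the two rays $\operatorname{Re}(s\ell'(s))=1$, so $\Lambda'\ne0$. ∎

**Lemma 4.** *There is a continuous superharmonic function $S$ on $\mathbb D$ such that $S(0)=0$, $S(\lambda)\ge-c|\lambda|^2$, and $S-P$ is bounded.*

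**Proof.** Let $\Omega=\Lambda(\mathbb H)$. By Lemma 3, $\partial\Omega\cap\mathbb D$ is contained in the union of $\{0\}$ and the two analytic arcs $\Lambda(\mathrm i\omega)$, $\pm\omega>1$. One arc lies in the lower and the other in the upper half-plane. Define
$$h(s)=\frac\pi2\Big(\frac1s+\Big(1+\frac1{s^2}\Big)\arctan s\Big)-c,\qquad s\in\mathbb H .$$
Direct computation gives
$$h'(s)=-\frac{2c\,\ell'(s)}{s^2},\qquad h(\infty)=0,\qquad\operatorname{Re}h(\mathrm i\omega)=-\frac c{\omega^2}\quad(|\omega|>1),$$
and shows that $h(s)-\pi/s$ is bounded on $\mathbb H$. For real $s>0$ we have $h'(s)<0$, hence $h(s)>0$. Put
$$S(\lambda)=\begin{cases}\operatorname{Re}h(s),&\lambda=\Lambda(s)\in\Omega,\\ -c|\lambda|^2,&\lambda\in\mathbb D\setminus\Omega,\end{cases}\qquad U(\lambda)=S(\lambda)+c|\lambda|^2 .$$
By (14) and the boundary values of $h$, the function $S$ is continuous, and $S(0)=0$.

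*Superharmonicity.* In $\Omega$, with $\lambda=\Lambda(s)=re^{\mathrm i\vartheta}$, the formula for $h'$ gives
$$r\,\partial_rU-\mathrm i\,\partial_\vartheta U=2c\,(r^2+s^{-2}).\tag{15}$$
On the two arcs $r^2=\omega^{-2}=-s^{-2}$, so the gradient of $U$ vanishes there. Thus $S$ is continuously differentiable on $\mathbb D\setminus\{0\}$, and by Green's formula its distributional Laplacian has no mass on the arcs. This Laplacian equals $0$ in $\Omega$ and $-4c$ outside. Hence $S$ is superharmonic on $\mathbb D\setminus\{0\}$, and therefore on $\mathbb D$.

*Lower bound.* Suppose that $U$ has a negative minimum on some circle $|\lambda|=r$, $0<r<1$. It is attained in $\Omega$, at a point where $\partial_\vartheta U=0$. By (15), $s^{-2}$ is then real, so $s\in\mathbb H$ is real. But there $U=cr^2+h(s)>0$, a contradiction. Hence $U\ge0$.

*Boundedness.* Both $S$ and $P$ are bounded away from $\lambda=1$. The map $\ell$ is conformal at $0$, with $\ell'(0)>0$, and locally preserves the imaginary axis. So each $\lambda\in\mathbb D$ close to $1$ equals $\Lambda(s)$ for a small $s\in\mathbb H$. There
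$$\frac{1+\lambda}{1-\lambda}=\coth\frac{\ell(s)}2=\frac\pi s+O(1)=h(s)+O(1).\qquad∎$$

### 4.2 An inequality for nilpotent matrices

Over a finite horizon, a strictly proper loop acts as a nilpotent matrix. The following theorem bounds the corresponding closed loop.

**Theorem 3.** *Let $X\in\mathbb C^{d\times d}$ be nilpotent, and let $Y$ be a matrix with $d$ columns such that $X^*X+Y^*Y\preceq I$. Then*
$$\|Y(I-X)^{-1}\|_{\mathrm F}^2\le\frac{\pi^2}4\big(\|X\|_{\mathrm F}^2+\|Y\|_{\mathrm F}^2\big).\tag{16}$$

**Proof.** By scaling and continuity we may assume $X^*X+Y^*Y\prec I$. Put $V=(I-X)^{-1}$ and $M=V^*Y^*YV$. The left side of (16) is $\operatorname{Tr}M$, and
$$V+V^*-I=V^*(I-X^*X)V\succ M.\tag{17}$$

*Step 1: a family of contractions.* For $|\zeta|\le1$, $\zeta\ne1$, let
$$V_\zeta=V+\frac\zeta{1-\zeta}M .$$
In the language of Aleksandrov–Clark measures [5], this places a point mass $M$ at $\zeta=1$. We have $\operatorname{Re}\frac\zeta{1-\zeta}\ge-\frac12$, and so
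$$V_\zeta+V_\zeta^*-I\succeq V+V^*-I-M\succ0,$$
with equality in the first relation when $|\zeta|=1$. Hence $V_\zeta$ is invertible. By the identity in (17), the matrix $X_\zeta=I-V_\zeta^{-1}$ satisfies $\bar\sigma(X_\zeta)<1$. It is analytic in $\zeta$, and $X_0=X$.

Denote its eigenvalues by $\lambda_i(\zeta)$. Since $X$ is nilpotent, $\operatorname{Tr}V=d$. For $|\zeta|=1$, $\zeta\neq1$, we therefore have
$$\sum_iP(\lambda_i(\zeta))=\operatorname{Tr}(V_\zeta+V_\zeta^*-I)=d-\operatorname{Tr}M.\tag{18}$$

*Step 2: the mean square of the family.* Put $Z=(I-X)V^*Y^*$ and $J=I-YV^*Y^*$. Apply the matrix inversion lemma to $V_\zeta=\big(I+\frac\zeta{1-\zeta}V^*Y^*Y\big)V$. For small $\zeta$ it gives
$$X_\zeta=X+\zeta Z(I-\zeta J)^{-1}Y=X+\sum_{j\ge0}\zeta^{j+1}ZJ^jY .$$
Using $V+V^*=V\big((I-X)+(I-X)^*\big)V^*$, we find
$$Z^*Z+J^*J=I-YV\,(I-X^*X-Y^*Y)\,V^*Y^*\preceq I .$$
Hence $\|ZJ^jY\|_{\mathrm F}^2\le\|J^jY\|_{\mathrm F}^2-\|J^{j+1}Y\|_{\mathrm F}^2$, and the sum over $j$ is at most $\|Y\|_{\mathrm F}^2$. Write $\mathbb E$ for the mean over $|\zeta|=1$. Since $X_\zeta$ is bounded and analytic, Parseval's identity gives
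$$\mathbb E\,\|X_\zeta\|_{\mathrm F}^2\le\|X\|_{\mathrm F}^2+\|Y\|_{\mathrm F}^2.\tag{19}$$

*Step 3: the mean value inequality.* With $S$ from Lemma 4, let
$$\Psi(\zeta)=\sum_i(S-P)(\lambda_i(\zeta)).$$
This function is bounded and continuous on the closed disc minus $\{1\}$. Outside a discrete subset of $\mathbb D$, the eigenvalues are locally analytic in $\zeta$ [8, Chapter II]. Since $S-P$ is superharmonic, $\Psi$ is superharmonic outside that set, hence on $\mathbb D$. By bounded convergence, $\Psi(0)\ge\mathbb E\,\Psi$.

Now $\Psi(0)=-d$. Lemma 4 and Schur's inequality $\sum_i|\lambda_i(\zeta)|^2\le\|X_\zeta\|_{\mathrm F}^2$ [7] give $\sum_iS(\lambda_i(\zeta))\ge-c\|X_\zeta\|_{\mathrm F}^2$. With (18) we obtain
$$-d\ge-c\,\mathbb E\,\|X_\zeta\|_{\mathrm F}^2-d+\operatorname{Tr}M,$$
and (16) follows from (19). ∎

### 4.3 An upper bound on the $\mathcal H_2$ norm for several edges

Let $G^\delta_{\rm lin}=G^{(A)}_{\mathcal{OT}}\Delta G^{(A)}_{\mathcal{SK}}$ be the part of $G^\delta$ that is linear in the weights. It is the approximation that underlies first-order methods such as [4].

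**Theorem 4.** *Let $F$ be a stable, strictly proper, square system of any dimension, with $\gamma=\|F\|_\infty<1$. Then*
$$\|F(I-F)^{-1}\|_2\le\frac\pi2\,\frac{\|F\|_2}{\sqrt{1-\gamma^2}}.\tag{20}$$
*In particular, let $k$ edges of a stable network be modified, with weights of any sign, and suppose that the loop (4) has $\gamma<1$. Then*
$$\|G^\delta-G^\delta_{\rm lin}\|_2\le\frac\pi2\,\|G^{(A)}_{\mathcal{OT}}\|_\infty\,\|\Delta G^{(A)}_{\mathcal{SK}}\|_\infty\Bigg(\frac{\sum_{i,j}w_i^2\,\varepsilon_{\mathfrak t_j\to\mathfrak s_i}}{1-\gamma^2}\Bigg)^{1/2}.\tag{21}$$
*The constant $\pi/2$ cannot be lowered in (20) or (21), even for $k=1$.*

**Proof.** *Bounds.* Assume $F=\sum_{t\ge1}f_tz^{-t}\ne0$. Let $X_N$ be the block Toeplitz matrix that maps the first $N$ inputs of $F$ to its first $N$ outputs. It is strictly lower triangular, $\bar\sigma(X_N)\le\gamma$, and $X_N(I-X_N)^{-1}$ is the corresponding matrix of $T$. Theorem 3 with $Y=\gamma^{-1}\sqrt{1-\gamma^2}\,X_N$ gives
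$$(1-\gamma^2)\,\|X_N(I-X_N)^{-1}\|_{\mathrm F}^2\le c\,\|X_N\|_{\mathrm F}^2.\tag{22}$$
As $N\to\infty$,
$$\frac1N\|X_N\|_{\mathrm F}^2=\sum_{t<N}\Big(1-\frac tN\Big)\|f_t\|_{\mathrm F}^2\to\|F\|_2^2,$$
and likewise for $T$. This proves (20). Inequality (21) follows from (5), since $\|F\|_2^2=\sum_{i,j}w_i^2\varepsilon_{\mathfrak t_j\to\mathfrak s_i}$.

*Sharpness.* For $a>0$ let
$$\Theta(\zeta)=\zeta^2\,\Lambda\Big(\frac1a\,\frac{1-\zeta}{1+\zeta}\Big).$$
This function has real Taylor coefficients and satisfies the assumptions of Lemma 1 with $m=2+1/(\pi a)$. By (14),
$$\|\Theta\|_2^2=\frac a\pi\int_{-\infty}^\infty\frac{\min\{1,\omega^{-2}\}}{1+a^2\omega^2}\,d\omega\le\frac{4a}\pi .$$
Therefore
$$\liminf_{\gamma\uparrow1}\frac{(1-\gamma^2)\|T_\gamma\|_2^2}{\|\gamma\Theta\|_2^2}\ge\frac\pi{4am}=\frac{c}{1+2\pi a}.$$
Given $c'<c$, fix $a$ and then $\gamma<1$ such that the quotient on the left exceeds $c'$.

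It remains to realize the example by a network. The Fejér means of $\Theta$ are real polynomials $\sum_{j\ge1}c_j\zeta^{j+1}$. They are bounded by $1$ on the disc and converge to $\Theta$ in $\mathcal H_2$. Each defines a tapped line, to which we add $(\mathfrak s,\mathfrak t)$ with weight $w=\gamma$. The closed loops converge to $T_\gamma$ in $\mathcal H_2$, because $\lambda\mapsto\lambda/(1-\lambda)$ is Lipschitz on $|\lambda|\le\gamma$. The open loops have $\|F\|_\infty\le\gamma$, so eventually
$$(1-\|F\|_\infty^2)\|T\|_2^2>c'\|F\|_2^2 .$$
In these networks $G^\delta-G^\delta_{\rm lin}=wz^{-2}T$, so (21) reduces to (20). ∎

Since (20) was derived from (16), the constant in Theorem 3 is also the best possible. The bound (20) improves on (1) for $\gamma>(\pi^2-4)/(\pi^2+4)\approx0.42$.

**Remark 3.** Time invariance of the added weights is not needed for (22). If they vary with $|w_i(t)|\le|w_i|$, then $X_N$ is replaced by $DX_N$ with $D$ a diagonal contraction. This matrix is still nilpotent, and its spectral and Frobenius norms are no larger. The closed loop over $N$ steps therefore has squared Frobenius norm at most $Nc\|F\|_2^2/(1-\gamma^2)$.

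## 5 Applications

### 5.1 Edge selection and the degree of controllability

Let $W$ be the controllability Gramian of (3), and put $\mathcal J=\operatorname{Tr}(E_{\mathcal O}^\top WE_{\mathcal O})=\|G^{(A)}_{\mathcal{OK}}\|_2^2$. Consider an addition with $w>0$ and $wR_{\mathfrak{st}}<1$ in a stable positive network, and let $B_{\mathfrak{st}}$ be the right side of (10). Then
$$\mathcal J+\frac{p_{\mathfrak t}\,w^2q_{\mathfrak s}}{1-w^2\varepsilon_{\mathfrak t\to\mathfrak s}}\le\bar{\mathcal J}\le\big(\sqrt{\mathcal J}+B_{\mathfrak{st}}\big)^2 .$$
The left inequality is from [10, Section 5.1], and the right one follows from Theorem 2 and the triangle inequality.

Once $R$, the centralities and the walk energies are available, both sides cost a constant number of operations per edge. An edge whose upper bound falls below another edge's lower bound cannot maximize $\bar{\mathcal J}$. It can be discarded without solving its Lyapunov equation.

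### 5.2 Network fragility

After such an addition with $R_{\mathfrak{st}}>0$, the stability margin of the edge is $1/\bar R_{\mathfrak{st}}=(1-\gamma)/R_{\mathfrak{st}}$. By (9), multiplying the walk energy from $\mathfrak t$ to $\mathfrak s$ by a factor $K$ leaves at most the fraction $9/(8K)$ of the original margin. The estimate (1) only gives the fraction $1/\sqrt K$. A hundredfold increase in walk energy thus leaves at most $1.125\%$ of the margin, where (1) would allow $10\%$.

### 5.3 An example

Take the tapped line (12) with $N=100$ and add the edge with $w=0.999$. Here $\varepsilon_{\mathfrak t\to\mathfrak s}=67/5050$ and $m=35$. At the point $r$ used in the proof of Lemma 1, convexity gives $\Theta(r)\ge w$, and hence
$$\bar\varepsilon_{\mathfrak t\to\mathfrak s}\ge\frac{(1-r^2)\,w^2}{(1-w^2)^2}>14.27 .$$
The general bounds compare with this value as follows.

| Bound on $\bar\varepsilon_{\mathfrak t\to\mathfrak s}$ | Type | Value (rounded) |
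|---|---|---|
| Walk energy bound (6) | lower | $0.0134$ |
| Theorem 2 | upper | $14.93$ |
| Littlewood's principle | upper | $500$ |
| Small-gain estimate (1) | upper | $13\,267$ |

The bound of Theorem 2 is within $5\%$ of the true value.

## 6 Conclusions

When the loop closed by an edge modification has gain $\gamma<1$, its $\mathcal H_2$ norm grows by at most $C/\sqrt{1-\gamma^2}$, whatever the size of the network. The best constant is $3/2$ for one edge added to a positive network, approached by a linearly decreasing impulse response. It is $\pi/2$ for any number of edges with arbitrary weights, approached by Bode's constant-slope filter. In the worst case, positivity of a scalar loop therefore improves the constant by less than five percent.

Two questions are left open. For several edges added to a positive network, our results place the best constant between $3/2$ and $\pi/2$ without determining it. We have also not determined the best constants for a fixed value of $\gamma$.
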